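# The Complexity of Coordination in Multi-Agent MDPs with Kullback-Leibler Control Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the computational complexity of discounted multi-agent Markov decision processes (MDPs) with Kullback-Leibler (KL) control cost, for succinct models with polynomial horizon, cost range and inverse accuracy. The answer depends on how the agents may correlate their moves. With unrestricted correlation, the problem reduces to deterministic open-loop trajectory optimization, although discounting makes its Bellman equation nonlinear. We construct a random cost perturbation of polynomial description length whose minimizing path is, up to any prescribed error, a sample of the optimal closed-loop trajectory. It follows that approximating the optimal value is complete for the Arthur-Merlin class AM. If the agents must randomize independently, the problem is PSPACE-complete. If they may broadcast a given number of bits per step, it is NEXP-complete. All three results hold for two agents, and also for many agents with one bit of state each.

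## 1 Introduction

Consider two hunters, as in the Stag-Hare game of [1, 2], who can ambush a stag at either of two sites. Left uncontrolled, each picks a site uniformly at every step. They pay a large cost $c$ whenever they separate, and they pay the KL divergence between their joint move and the uncontrolled one. If one hunter can announce a coin toss, they meet at a random site for a control cost of $\ln 2$. If they randomize independently, they can be sure to meet only by fixing a site, which costs $2\ln 2$. If each samples independently from its marginal of the optimal joint policy, they separate half of the time.

Nakhleh, Eksin and Ekin [1] study discounted multi-agent MDPs with this cost structure. Their motivation is that the greedy joint policy has a Boltzmann form. No search over joint actions is needed, and each agent can compute that policy and act on its own marginal. Their schemes still store a value for every joint state. The example also shows that independent draws from the marginals need not reproduce the joint policy. This leaves two questions. Does the KL structure make planning easier when the joint state space is too large to tabulate? If so, does the advantage survive decentralized execution?

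We answer both questions (Theorem 3.2).

| Correlation available at each step | Approximating the optimal value |
|---|---|
| Unrestricted | AM-complete |
| None | PSPACE-complete |
| $b$ broadcast bits, with $b$ part of the input | NEXP-complete |

Here AM is a randomized version of NP. For comparison, an ordinary fully observed multi-agent MDP has a deterministic optimal policy, so communication is irrelevant and all three rows would read PSPACE-complete.

The first row comes from a scheme that we call KL-controlled perturbed trajectory optimization, `KLC-PTO`. It adds a random perturbation to the costs and lets an optimizer choose all of the simulator's noise, with the whole perturbation known in advance. The minimizing path has approximately the law of the optimally controlled process. The minimum is approximately the optimal value plus Gumbel noise (Theorem 4.1). Thus an oracle for deterministic planning suffices to solve discounted KL control.

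The second row holds because independent agents can generate coins that they cannot afford to bias, which restores the difficulty of planning against nature (Section 5). The third holds because using a limited set of messages well is a packing problem (Section 6). For two agents with $\ell$-bit sub-states, $\ell$ broadcast bits permit every joint policy, yet the problem is NEXP-complete with $\ell-O(\log\ell)$ bits.

## 2 Related Work and Contributions

### 2.1 KL Control, Inference and Random Perturbations

Without discounting, the exponentiated Bellman equation is linear [3], and finite-horizon KL control is an inference problem [2]. Approximate counting [4, 5] then applies to a single sum over paths. Discounting inserts a power between consecutive sums. Applying approximate counting to each sum in turn costs one round of interaction per time step, which gives only a PSPACE bound. Simulation-based planners for regularized MDPs [6, 7, 8] avoid dependence on the number of states, but their guarantees are not jointly polynomial in the horizon and the cost range.

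Sampling by perturbation and optimization is developed in [9, 10], and integration by hashing and optimization in [11]. Nested sums with powers have exact representations as extrema of random variables on a tree, in nested logit models [12, 13] and in probability cascades [14]. These are the closest precedents for Theorem 4.1. They use independent randomness at every node, which here means every history, so they do not give an efficient reduction. Our contribution is a representation whose description length stays polynomial over polynomially many stages. It uses Indyk's inclusion-exclusion argument for min-wise hashing [15] and pairwise independent sampling [16].

### 2.2 Complexity of Decentralized Control

Succinct MDPs with polynomial horizon are PSPACE-complete [17, 18]. Decentralized partially observed MDPs are NEXP-complete, even when given explicitly [19]. Our agents observe the entire state, and only their randomization is restricted. The effect of removing correlation on performance is studied, for example, in [20, 21].

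Mixtures of product laws are the standard model of limited correlation [22, 23]. Nonnegative matrix factorization, biclique cover and subcube cover are NP-hard [24, 25, 26], and Section 6 proves succinct gap versions suited to the KL objective. Section 5 uses the inner-product extractor of Chor and Goldreich [27] and the sampling argument of [28]. To our knowledge, none of the three classifications was previously known for discounted KL control.

## 3 Multi-Agent MDPs With KL Control Cost

### 3.1 Succinct Models

There are $n$ agents, each with a sub-state in $\{0,1\}^\ell$. All agents observe the joint state $s\in\mathcal S=\{0,1\}^{n\ell}$. The uncontrolled transition function is $P_0(s'|s)=\prod_iP_{i,0}(s_i'|s)$. The state cost is $C:\mathcal S\to[0,c]$, the initial state is $s_0$, and the discount factor is a rational $\gamma\in[1/2,1)$. Write $H=1/(1-\gamma)$.

**Assumption 3.1.** A Boolean circuit outputs $C(s)$ in binary. For each agent, a circuit $F_i(s,\omega_i)$ outputs a sample of $P_{i,0}(\cdot|s)$ when $\omega_i$ is uniform on $\{0,1\}^\rho$. The size of the instance is the length of this description plus $n+\ell+\rho+c+H$.

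Let $\Omega=\{0,1\}^{n\rho}$, and let $F(s,\omega)$ denote the joint simulator. The agents are *homogeneous* if the laws $P_{i,0}(\cdot|s)$ coincide for each $s$, as assumed in [1]. Our upper bounds do not need homogeneity.

### 3.2 Joint Policies Under a Communication Budget

Let $\Pi_b(s)$ be the set of laws $q\ll P_0(\cdot|s)$ of the form

$$q(s')=\sum_{j=1}^{2^b}w_j\prod_{i=1}^nq_{i,j}(s_i'),$$

where $w$ and the $q_{i,j}$ are probability vectors. To execute $q$, one agent draws the label $j$ and broadcasts it, and the agents then move independently. The label is discarded after the step. As in [1], the control cost is charged on the joint transition law $q$.

The case $b=0$ is independent execution. If $b\ge(n-1)\ell$, the label can list the moves of all agents but one, so every $q\ll P_0(\cdot|s)$ is allowed. We denote this unrestricted case by $b=\infty$.

### 3.3 The Bellman Operators and the Main Result

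Define

$$(\mathcal T_bV)(s)=C(s)+\min_{q\in\Pi_b(s)}\big\{D_{KL}(q\,\|\,P_0(\cdot|s))+\gamma\,\mathbb E_qV\big\}.$$

The sets $\Pi_b(s)$ are compact and $\mathcal T_b$ is a $\gamma$-contraction in the sup norm. Its fixed point $V_b^*$ is the optimal discounted cost, and a stationary policy attains it. Since $P_0$ is feasible, $0\le V_b^*\le cH$.

For $b=\infty$ we drop the subscript. In that case [1, 3],

$$(\mathcal TV)(s)=C(s)-\ln\mathbb E_\omega\, e^{-\gamma V(F(s,\omega))},\tag{1}$$

and the minimizer is the Boltzmann policy $\pi_V(s'|s)\propto P_0(s'|s)e^{-\gamma V(s')}$. The optimal joint policy is $\pi^*=\pi_{V^*}$.

The *value problem* takes an instance, a budget $b$, a rational $\theta$, and an integer $1/\varepsilon$ in unary. It asks to distinguish $V_b^*(s_0)\le\theta$ (yes) from $V_b^*(s_0)\ge\theta+\varepsilon$ (no). Complexity classes are understood as classes of promise problems, with polynomial-time many-one reductions.

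Recall that a problem is in AM if there is a polynomial-time predicate $\mathrm{Acc}$, on strings $y,z$ of polynomial length, such that $\Pr_y[\exists z:\mathrm{Acc}(w,y,z)]$ is at least $2/3$ for yes inputs $w$ and at most $1/3$ for no inputs.

**Theorem 3.2.** *The value problem is*

1. *AM-complete for $b=\infty$;*
2. *PSPACE-complete for $b=0$;*
3. *NEXP-complete when $b$ is part of the input.*

*Each hardness result holds with $\varepsilon=1/3$ for two homogeneous agents. Each also holds with $\varepsilon=1/3$ for $\ell=1$ and many agents, not necessarily homogeneous. For two agents, part 3 holds with $b=\ell-O(\log\ell)$.*

## 4 KL-Controlled Perturbed Trajectory Optimization `KLC-PTO`

### 4.1 The Scheme Description

Fix a trajectory length $m\ge1$ and an accuracy $\varepsilon\in(0,1]$. Set

$$\eta=\frac{\varepsilon}{100mH},\qquad T=m+\Big\lceil H\ln\frac{(c+2)H}{\eta}\Big\rceil,\qquad r=1+\lceil8\ln(1/\eta)\rceil,\qquad x_0=\Big(\frac{\eta^2}{4HT|\mathcal S|}\Big)^{H}.$$

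Let $K$ be the least power of two with $\sqrt K\ge2T|\mathcal S|^{T+1}/(x_0\eta^2)$. The scheme augments the state with an index $k\in\mathcal K=\{0,1\}^{\log_2K}$. A control is a pair $a=(\omega,k')\in\mathcal A=\Omega\times\mathcal K$, which selects the simulator noise and the next index. Put

$$N=|\mathcal A|,\qquad u=\frac{\eta}{2TKN},\qquad\tau=\frac{\eta}{T|\mathcal S|KN^2},\qquad g=\Gamma(1-\gamma)\in[1,H].$$

Let $B$ be the least integer with $2^B>10T2^T/(u\tau)$. The numbers $T$, $r$, $\log K$ and $B$ are polynomial in the instance size, $m$ and $1/\varepsilon$.

For each stage $t<T$, draw an independent uniformly random affine map over $\mathbb F_2$ from $\mathcal K$ to $\{0,1\}^{rB}$. Read the image of $k$ as the coefficients of a polynomial of degree less than $r$ over $\mathbb F_{2^B}$. Embed $\mathcal A$ in this field, and let $h_{t,k}(a)\in\{0,\dots,2^B-1\}$ be the value of the polynomial at $a$. Define

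$$\tilde G_t(k,a)=\ln(Ng)+\ln\Big(-\ln\frac{h_{t,k}(a)+1/2}{2^B}\Big),$$

computed to within $2^{-B}$. With $k_0=0$, the scheme solves

$$\texttt{KLC-PTO}:\qquad\tilde J=\min_{a_0,\dots,a_{T-1}}\ \sum_{t=0}^{T-1}\gamma^t\big[C(s_t)+\tilde G_t(k_t,a_t)\big],\tag{2}$$

where $a_t=(\omega_t,k_{t+1})$ and $s_{t+1}=F(s_t,\omega_t)$.

Once the affine maps are drawn, (2) is a deterministic problem. Its variables have polynomially many bits, and its objective is computable in polynomial time.

### 4.2 Correctness

**Theorem 4.1.** *Let $s_1,\dots,s_T$ be the states visited by a minimizer of (2). The scheme can be coupled with a trajectory $(s_t^*)$ of $\pi^*$ from $s_0$, and with an $\mathrm{Exp}(1)$ variable $E$ independent of that trajectory, so that with probability at least $1-\varepsilon$,*

$$(s_1,\dots,s_m)=(s_1^*,\dots,s_m^*)\qquad\text{and}\qquad|\tilde J-V^*(s_0)-\ln E|\le\varepsilon.$$

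Two facts drive the proof. A minimum of independent exponential variables adds their rates, which implements the sum in (1). The identity $\mathbb E(E/z)^{-\gamma}=gz^\gamma$ implements the power. The index $k$ turns this last expectation into an empirical average, which the preceding stage includes in its own sum.

We first show that limited independence suffices for both facts.

**Lemma 4.2.** *Let $p$ be a positive probability vector on $\mathcal A$, and let $(E_a)$ be $r$-wise independent $\mathrm{Exp}(1)$ variables. Let $\xi=\min_aE_a/p_a$, and let $\varphi(a,x)$ be the joint density of the minimizer and $\xi$. Then $\varphi(a,x)\le p_a$, and for $\beta\in\{0,\gamma\}$,*

$$\sum_a\int_0^\infty x^{-\beta}\,|\varphi(a,x)-p_ae^{-x}|\,dx\le4\eta\,\Gamma(1-\beta).\tag{3}$$

*Proof.* Ties have probability zero, and

$$\varphi(a,x)=p_ae^{-p_ax}\Pr\big[E_{a'}>p_{a'}x\text{ for all }a'\ne a\ \big|\ E_a=p_ax\big]\le p_a.$$

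Given $E_a$, the events $\{E_{a'}\le p_{a'}x\}$ are $(r-1)$-wise independent, and their probabilities sum to at most $x$. The conditional probability above lies between the inclusion-exclusion partial sums of orders $r-2$ and $r-1$. So does its value $e^{-(1-p_a)x}$ under full independence. These two sums differ by at most $x^{r-1}/(r-1)!$.

Let $x_1=\ln(1/\eta)\ge1$. For $x\le x_1$, this difference is at most $(e/8)^{8x_1}\le\eta^2\le\eta e^{-x}$. Hence $|\varphi(a,x)-p_ae^{-x}|\le\eta p_ae^{-x}$ on $[0,x_1]$, and this interval contributes at most $\eta\Gamma(1-\beta)$ to (3).

It also follows that $\Pr[\xi>x_1]\le1-(1-\eta)^2\le2\eta$. The range $x>x_1$ therefore contributes at most $3\eta$. Since $\Gamma(1-\beta)\ge1$, (3) follows. $\square$

We next analyze an unrounded version of the scheme. For the analysis only, take independent uniform variables $\zeta_{t,k,a}\in(0,1)$ and set

$$U_{t,k}(a)=\frac{h_{t,k}(a)+\zeta_{t,k,a}}{2^B},\qquad E_{t,k}(a)=-\ln U_{t,k}(a),\qquad G_t(k,a)=\ln\big(NgE_{t,k}(a)\big).$$

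Each vector $E_{t,k}$ has $r$-wise independent $\mathrm{Exp}(1)$ entries. For fixed $t$, these vectors are pairwise independent over $k$. Different stages are independent.

Define the costs-to-go by $J_T=0$ and

$$J_t(s,k)=C(s)+\min_{a=(\omega,k')}\big\{G_t(k,a)+\gamma J_{t+1}(F(s,\omega),k')\big\}.\tag{4}$$

Let $X_t(s,k)\in\mathcal S^{T-t}$ be the sequence of later states along the minimizer. Define a function $\hat V_t$ and a probability measure $\mu_t(\cdot|s)$ on paths by

$$e^{-\gamma\hat V_t(s)}\mu_t(\cdot|s)=\frac1{Kg}\sum_ke^{-\gamma J_t(s,k)}\,\delta_{X_t(s,k)}.\tag{5}$$

Let $\nu_t(\cdot|s)$ be the law of a path that takes its first step $s'$ from $\pi_{\hat V_{t+1}}(\cdot|s)$ and continues according to $\mu_{t+1}(\cdot|s')$.

**Proposition 4.3.** *With probability at least $1-\eta$ over stages $1,\dots,T-1$, the following bounds hold for all $1\le t<T$ and all $s$:*

$$|\hat V_t(s)-(\mathcal T\hat V_{t+1})(s)|\le20\eta,\qquad\|\mu_t(\cdot|s)-\nu_t(\cdot|s)\|_{TV}\le5\eta.$$

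*Proof.* Fix $t$ and $s$, and condition on the stages after $t$. For $a=(\omega,k')$, let

$$w_a=\frac{e^{-\gamma J_{t+1}(F(s,\omega),k')}}{Ng},\qquad p_a=\frac{w_a}{\sum_{a'}w_{a'}},\qquad\xi_k=\min_a\frac{E_{t,k}(a)}{p_a}.$$

By (5), $\sum_aw_a=\mathbb E_\omega e^{-\gamma\hat V_{t+1}(F(s,\omega))}$. The expression minimized in (4) is $\ln(E_{t,k}(a)/w_a)$. Hence (1) gives

$$J_t(s,k)=(\mathcal T\hat V_{t+1})(s)+\ln\xi_k.\tag{6}$$

Also by (5), the map $a\mapsto\big(F(s,\omega),X_{t+1}(F(s,\omega),k')\big)$ sends $p$ to $\nu_t(\cdot|s)$. It sends the minimizing control to $X_t(s,k)$. These observations hold for $t=0$ as well.

Consider the random measure

$$M=\frac1{Kg}\sum_k\xi_k^{-\gamma}\,\delta_{X_t(s,k)}.$$

Lemma 4.2 with $\beta=\gamma$ gives $\|\mathbb EM-\nu_t(\cdot|s)\|_1\le4\eta$.

To bound the fluctuation of $M$, split each term according to whether $\xi_k\ge x_0$. The terms with $\xi_k\ge x_0$ are pairwise independent, with weights $\xi_k^{-\gamma}\le1/x_0$. On each of at most $|\mathcal S|^T$ paths, their average has standard deviation at most $1/(x_0\sqrt K)$. The density of $\xi_k$ is at most one, so the remaining terms have expected total mass at most $\int_0^{x_0}x^{-\gamma}dx=Hx_0^{1/H}$. Therefore

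$$\mathbb E\|M-\mathbb EM\|_1\le\frac{|\mathcal S|^T}{x_0\sqrt K}+2Hx_0^{1/H}\le\frac{\eta^2}{T|\mathcal S|}.\tag{7}$$

By Markov's inequality and a union bound, with probability at least $1-\eta$ we have $\|M-\nu_t(\cdot|s)\|_1\le5\eta$ for all $1\le t<T$ and all $s$.

On this event the total mass $|M|$ lies within $5\eta$ of one. Equations (5) and (6) give

$$\hat V_t(s)=(\mathcal T\hat V_{t+1})(s)-\gamma^{-1}\ln|M|,\qquad\mu_t(\cdot|s)=M/|M|.$$

Both claims follow, since $\gamma^{-1}\le2$, $\big|\ln|M|\big|\le10\eta$, and normalization moves $M$ by at most $5\eta$ in $\ell_1$. $\square$

**Remark 4.4.** The bound (7) does not depend on the number of controls $N$, which itself grows with $K$. One index length therefore works at every stage, and the description stays polynomial.

*Proof (Theorem 4.1).* Condition on stages $1,\dots,T-1$, and suppose that the event of Proposition 4.3 holds. Since $\hat V_T=\gamma^{-1}\ln g\in[0,2H]$, contraction gives

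$$\|\hat V_t-V^*\|_\infty\le20\eta H+\gamma^{T-t}(c+2)H\le21\eta H\qquad(1\le t\le m).$$

Thus $\pi_{\hat V_t}\ge e^{-42\eta H}\pi^*$ entrywise, and the two policies differ by at most $42\eta H$ in total variation at every state. At each of the first $m$ steps, replace $\pi_{\hat V_t}$ by $\pi^*$ and $\mu_t$ by $\nu_t$. This shows that the first $m$ states under $\nu_0(\cdot|s_0)$ are within $47m\eta H$ of an optimal trajectory in total variation.

Now apply (6) at $t=0$, and Lemma 4.2 with $\beta=0$. The law of $(X_0(s_0,0),J_0(s_0,0))$ is within $2\eta$ of the product of $\nu_0(\cdot|s_0)$ and the law of $(\mathcal T\hat V_1)(s_0)+\ln E$. The density of $\ln E$ is unimodal and bounded by one. Replacing $(\mathcal T\hat V_1)(s_0)$ by $V^*(s_0)$ therefore costs at most $21\eta H$ more. Including the exceptional event, the unrounded scheme is within $71m\eta H$ of the desired joint law.

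It remains to account for rounding. Given the later stages, the difference between two candidates in (4) is a constant plus a standard logistic variable, whose density is at most $1/4$. By a union bound, except with probability $\eta$, any two candidates differ by more than $\tau$ for every $(t,s,k)$. Considering the first deviation from the minimizer, every other control sequence then costs at least $\gamma^T\tau$ more.

Except with a further probability $\eta$, all $U_{t,k}(a)$ lie in $[u,1-u]$. The derivative of $\ln(-\ln x)$ is at most $4/u$ in absolute value on $[u/2,1-u/2]$. Hence $|\tilde G_t-G_t|\le5\cdot2^{-B}/u$. By the choice of $B$, rounding changes the cost of each control sequence by less than $\gamma^T\tau/2$. It preserves the minimizer and changes the minimum by less than $\eta$.

The total failure probability is at most $73m\eta H\le\varepsilon$. $\square$

### 4.3 Complexity of the Unrestricted Problem

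**Corollary 4.5.** *A randomized polynomial-time algorithm with an NP oracle can sample $m$ steps of $\pi^*$ within total variation $\varepsilon$, and can estimate $V^*(s_0)$ within $\varepsilon$ with high probability.*

*Proof.* An NP oracle finds a minimizer of (2) by binary search. For the value, take the median of $O(\varepsilon^{-2}\log(1/\delta))$ independent minima, each at accuracy $\varepsilon/100$, and subtract $\ln\ln2$. The density of $\ln E$ is bounded below near its median $\ln\ln2$, so Hoeffding's inequality bounds the failure probability by $\delta$. $\square$

*Proof (Theorem 3.2, part 1).* **Membership.** Use the scheme with $m=1$ and accuracy $\varepsilon'=\varepsilon/20$. The event $\tilde J\le\theta$ has a control sequence as a witness. In the yes case its probability is at least $\Pr[\ln E\le-\varepsilon']-\varepsilon'$. In the no case it is at most $\Pr[\ln E\le\varepsilon'-\varepsilon]+\varepsilon'$.

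The density of $\ln E$ exceeds $1/4$ on $[-1,0]$, so these bounds differ by at least $\varepsilon/8$. Let $y$ encode $O(\varepsilon^{-2})$ independent perturbations and $z$ one control sequence for each. Accept if the fraction with cost at most $\theta$ exceeds a rational threshold in the middle third of the gap.

**Hardness.** Take an AM predicate with $y,z\in\{0,1\}^p$. Let $\gamma=1/2$, choose $t$ with $10p\le2^t<20p$, and set $c=3\cdot2^t$. Agent 1 draws a uniform $y$ in the first transition, holds it with a clock until time $t$, and then draws a uniform $z$. From then on the state cost is $0$ if the predicate accepts and $c$ otherwise. All earlier costs are zero. Agent 2 has the same uncontrolled law, and its sub-state affects nothing.

By (1), the value $v(y)$ at time $t$ lies in $[0,p\ln2]$ if an accepting $z$ exists, and equals $c$ otherwise. Moreover, $e^{-V^*(s_0)}=\mathbb E_ye^{-2^{-t}v(y)}$. This is at least $\frac23e^{-0.07}$ in the yes case and at most $\frac13+e^{-3}$ in the no case. Thus $V^*(s_0)<0.5$ or $V^*(s_0)>0.9$, respectively.

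The uncontrolled bits are independent given the state, so each bit may instead be assigned to its own agent. $\square$

## 5 Independent Execution

Agents with unrestricted correlation can fix a fair function of their joint move at a cost of $\ln2$. The next lemma gives a function that independent agents gain almost nothing from trying to bias. Inner products are taken modulo two.

**Lemma 5.1.** *Let $c\ge1$ be an integer, $p=12c(c+1)$, and $f:\{0,1\}^2\to[0,c]$. Write $\bar f(a)=\frac12(f(a,0)+f(a,1))$. Let agent $i\in\{1,2\}$ choose $(a_i,y_i)\in\{0,1\}\times\{0,1\}^p$, and let $P$ be the uniform joint law. Then*

$$\Big|\min_{q=q_1\otimes q_2}\big\{D_{KL}(q\|P)+\mathbb E_qf(a_1,\langle y_1,y_2\rangle)\big\}-\min_a\bar f(a)\Big|\le1.$$

*Proof.* Write $f(a,\beta)=\bar f(a)+d(a)(-1)^\beta$, where $|d|\le c/2$. Fixing the best $a_1$ and leaving all other bits uniform costs at most $\min\bar f+\ln2+c2^{-p-1}$. This proves the upper bound.

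For the lower bound we may assume $D_{KL}(q\|P)\le c$. Let $\phi_i$ be the density of $q_i$ with respect to the uniform law, and let $L=2^{p/4}$. Since $x\ln x\ge-1$, we have $\mathbb E_{q_i}(\ln\phi_i)_+\le c+1$. Hence $q_i(\phi_i>L)\le(c+1)/\ln L$.

Orthogonality of the Hadamard matrix gives, under the uniform law,

$$\big|\mathbb E\,\psi_1(y_1)\psi_2(y_2)(-1)^{\langle y_1,y_2\rangle}\big|\le2^{-p/2}\|\psi_1\|_2\|\psi_2\|_2.$$

The truncated densities $\phi_i\mathbf 1\{\phi_i\le L\}$ have $L^2$ norm at most $\sqrt L$. Multiply the first by $d(a_1)$, average out $a_1$ and $a_2$, and apply this inequality. Adding the mass removed by truncation gives

$$\big|\mathbb E_q\,d(a_1)(-1)^{\langle y_1,y_2\rangle}\big|\le\frac c2\Big(2^{-p/4}+\frac{8(c+1)}{p\ln2}\Big)\le1.$$

The claim follows because $D_{KL}\ge0$ and $\mathbb E_q\bar f\ge\min\bar f$. $\square$

*Proof (Theorem 3.2, part 2).* **Hardness.** We use Shamir's theorem [29] in its public-coin form. Every language in PSPACE has a game with polynomially many rounds $m$. In each round a prover chooses a bit and a fair coin is then revealed. A polynomial-time predicate accepts or rejects the transcript. The least achievable rejection probability is $0$ on yes inputs and at least $2/3$ on no inputs.

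Let $R(h)$ be this probability starting from transcript $h$, so that $R(h)=\min_a\frac12(R(ha0)+R(ha1))$. Set $c=9m$ and $\gamma=1-1/(2m)$, and take $p$ from Lemma 5.1.

The initial state represents the empty transcript. From a state representing an unfinished transcript $h$, each uncontrolled agent moves to $(h,a_i,y_i)$ with $(a_i,y_i)$ uniform. The new joint state represents $h\,a_1\langle y_1,y_2\rangle$. A complete rejected transcript costs $c$, and all other states cost zero. Complete transcripts and invalid states lead to an absorbing state. The agents are homogeneous.

We claim that a state representing a transcript $h$ of $t$ rounds satisfies

$$|V_0^*(s)-c\gamma^{m-t}R(h)|\le m-t.$$

This is exact for $t=m$. The backward induction step is Lemma 5.1 with $f(a,\beta)=c\gamma^{m-t}R(ha\beta)$. Since $\gamma^m\ge1/2$, we obtain $V_0^*(s_0)\le m$ in the yes case and $V_0^*(s_0)\ge2m$ in the no case.

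Splitting the agents into one-bit agents only shrinks the policy class, and it retains the policy used for the upper bound. The same reduction therefore works for $\ell=1$.

**Membership.** Fix $s$ and $V:\mathcal S\to[0,cH]$, and let $q=\bigotimes_iq_i$ attain $(\mathcal T_0V)(s)$. Optimality in each factor gives

$$q_i(x)\propto P_{i,0}(x|s)e^{-f_i(x)},\qquad f_i(x)=\gamma\,\mathbb E_{y\sim q}V(x,y_{-i}).$$

Given a list of joint states, define $\hat f_i$ by averaging over the list in place of $q$. Let $\hat q$ be the corresponding product law, which is always feasible. By Hoeffding's inequality and a union bound, some list of length $O((cH/\sigma)^2(\ell+\log n))$ satisfies $|\hat f_i(x)-f_i(x)|\le\sigma$ for all $i$ and $x$.

For this list, $|\ln(\hat q/q)|\le2n\sigma$ on the support of $P_0(\cdot|s)$. Also $|\ln(q/P_0)|\le ncH$ there. The objectives of $q$ and $\hat q$ thus differ by at most

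$$2n\sigma+(e^{2n\sigma}-1)(n+1)cH.$$

Take $\sigma$ to be a small enough inverse polynomial. Enumerating all lists then approximates $(\mathcal T_0V)(s)$ within $\varepsilon/(8H)$. Given a subroutine for $V$, this takes polynomial space, because all sums run over strings of polynomial length and need polynomially many bits of precision.

Apply this procedure recursively from $V=0$ to depth $\lceil H\ln(8cH/\varepsilon)\rceil$, clipping values to $[0,cH]$. The total space is polynomial. By contraction, the error is at most $\varepsilon/4$. $\square$

**Remark 5.2.** Suppose that a randomized polynomial-time algorithm could approximate $V_0^*$ using inverse-polynomially accurate values and trajectory samples of unrestricted KL problems. Corollary 4.5 would then give $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy would collapse.

## 6 Execution With Limited Communication

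We first need a succinct gap version of the independent set problem with polynomial degree. We derive it by standard methods, namely random-line decoding [31] and degree reduction [32]. Write $\alpha(G)$ for the independence number.

**Lemma 6.1.** *For every language in NEXP, an input $w$ can be mapped in polynomial time to integers $b\ge|w|$, $d$ and $1/\delta$, all polynomially bounded, and a circuit that lists the neighbors of each vertex of a graph $G$. The graph has $3\cdot2^b$ vertices and degree at most $d$. In the yes case $\alpha(G)=2^b$, and in the no case $\alpha(G)\le(1-\delta)2^b$.*

*Proof.* By Feige and Lovász [30], the language has a two-prover one-round proof with completeness $1$ and soundness $1/2$. After padding, for some polynomial $m\ge|w|$, the verifier draws a uniform $y\in\{0,1\}^m$ and sends questions $x_1(y),x_2(y)\in\{0,1\}^m$. It checks the two $m$-bit answers in polynomial time.

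Let $\mathbb F$ be a field of characteristic two with $m+2\le|\mathbb F|\le2m+4$. Fix distinct nonzero $t_0,\dots,t_m\in\mathbb F$. Choose $\lambda_j$ so that $f(0)=\sum_j\lambda_jf(t_j)$ for all polynomials $f$ of degree at most $m$.

For each $v=(y,z_1,z_2)\in\{0,1\}^m\times\mathbb F^m\times\mathbb F^m$, introduce variables $A_1(v),A_2(v)\in\mathbb F^m$. Put $v^j=(y,\,x_1(y)+t_jz_1,\,x_2(y)+t_jz_2)$. The constraint at $v$ has two parts:

- For $i=1,2$, we have $A_i(v)=A_i(v')$ whenever $v'$ differs from $v$ in a single coordinate outside the block $z_i$.
- The two vectors $\sum_j\lambda_jA_i(v^j)$ are Boolean, and the verifier with randomness $y$ accepts them as answers.

Each map $v\mapsto v^j$ is an efficiently invertible bijection. Thus each constraint involves polynomially many variables, each variable occurs in polynomially many constraints, and both lists are efficiently computable.

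In the yes case, let $A_i(v)$ be the multilinear extension of prover $i$'s strategy, evaluated at $z_i$. All constraints then hold.

Conversely, suppose that a fraction $\sigma$ of the constraints fail. Start from a uniform $v$ and resample the $2m$ coordinates outside $z_i$ one at a time. Each intermediate point is uniform, so $A_i$ changes with probability at most $2m\sigma$. Fixing the resampled values suitably gives a function $f_i$ with $\Pr[A_i(v)\ne f_i(z_i)]\le2m\sigma$.

Let prover $i$ draw $z_i$ privately and answer question $x$ with $\sum_j\lambda_jf_i(x+t_jz_i)$. Each $v^j$ is uniform, so the verifier accepts with probability at least $1-\sigma-4m(m+1)\sigma$. In the no case this forces $\sigma\ge1/(2(2m+1)^2)$.

Convert each constraint to a 3-CNF formula with its own auxiliary variables. Pad these formulas to a common polynomial number of clauses that is a power of two. There are then $2^b$ clauses in total. In the no case, every assignment violates an inverse-polynomial fraction $\delta$ of them.

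Finally, take one vertex for each occurrence of a literal. Join occurrences that lie in the same clause or are complementary. Then $\alpha(G)$ is the largest number of simultaneously satisfiable clauses, and the neighbor lists are short and efficiently computable. $\square$

Call a nonempty product set $\prod_iA_i\subseteq\mathcal S$ a *box*. The next lemma converts box packing to control.

**Lemma 6.2.** *Let $\mathcal W\subseteq\mathcal S$ be given by a circuit, and let $Q$ and $1/\delta$ be polynomially bounded. Assume:*

1. *$\mathcal W$ is a union of designated boxes of size $Q$, and every other box in $\mathcal W$ is smaller.*
2. *For each inverse polynomial $\sigma$ there is a computable inverse polynomial $\kappa$ such that every product law with mass at most $\kappa$ outside $\mathcal W$ puts mass at least $1-\sigma$ on one box in $\mathcal W$.*

*Then distinguishing whether the largest number of disjoint designated boxes is at least $2^b$ or at most $(1-\delta)2^b$ reduces to the value problem with budget $b$, uniform uncontrolled dynamics, and $\varepsilon=1/3$.*

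*Proof.* Let $P_0(\cdot|s)$ be uniform, $C(s)=c\mathbf 1\{s\notin\mathcal W\}$, and $H=\lceil2Q/\delta\rceil$. With $\mathrm{Ent}$ denoting Shannon entropy, the Bellman equation gives

$$V_b^*(s)=C(s)+H(\ln|\mathcal S|-\Psi),\qquad\Psi=\max_{q\in\Pi_b}\{\mathrm{Ent}(q)-\gamma c\,q(\mathcal W^c)\}.$$

In the yes case, the uniform law on $2^b$ disjoint designated boxes shows that $\Psi\ge\ln(2^bQ)$.

In the no case, consider any list of at most $2^b$ boxes in $\mathcal W$, with union $\mathcal U$. Select a maximal disjoint family among its designated boxes. Every remaining box either meets this family or has fewer than $Q$ points, so it adds at most $Q-1$ points. Therefore

$$|\mathcal U|\le2^b(Q-1)+(1-\delta)2^b=2^b(Q-\delta).\tag{8}$$

Let $h$ be the binary entropy function. Choose an inverse polynomial $\sigma\le1/4$ with $h(2\sigma)+2\sigma n\ell\le\delta/(2Q)$. Take $\kappa$ from condition 2, and set $c=\lceil2n\ell/(\sigma\kappa)\rceil$.

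Since $\Psi\ge0$, a maximizer $q$ has $q(\mathcal W^c)\le2n\ell/c\le\sigma\kappa$. Its components with more than $\kappa$ of their mass outside $\mathcal W$ have total weight at most $\sigma$. Condition 2 then gives a union $\mathcal U$ of at most $2^b$ boxes in $\mathcal W$ with $q(\mathcal U)\ge1-2\sigma$. By (8),

$$\Psi\le\mathrm{Ent}(q)\le\ln|\mathcal U|+h(2\sigma)+2\sigma n\ell\le\ln(2^bQ)-\frac{\delta}{2Q}.$$

The resulting bounds on $V_b^*(s_0)$ in the two cases differ by at least one. A rational threshold with gap $1/3$ can therefore be computed. $\square$

*Proof (Theorem 3.2, part 3).* **Membership.** We may assume $b\le n\ell$. Guess a stationary policy by listing the weights and factors at every state with polynomially many bits per entry. Check feasibility, evaluate the policy within $\varepsilon/8$ in exponential time, and accept if the result is below $\theta+\varepsilon/2$.

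No guess is accepted in the no case. In the yes case, round an optimal policy without enlarging any support. Polynomially many bits make the change at each state an exponentially small $x$ in total variation. Positive entries of $P_0$ are at least $2^{-n\rho}$, so each KL cost changes by at most $h(x)+xn(\ell+\rho)$. By contraction, the value changes by at most $H\,[h(x)+xn(\ell+\rho)+xcH]$, which can be made less than $\varepsilon/8$.

**Hardness for two agents.** Take $G$ from Lemma 6.1 and let $D=2d$. For each vertex $v$, let $Y_v$ consist of its incident edges together with $D-\deg(v)$ private elements. An element can be named by a vertex and a number at most $D$, using the smaller endpoint for an edge. Names therefore need $\ell=b+2+\lceil\log_2D\rceil$ bits, so $b=\ell-O(\log\ell)$.

The designated boxes are $Y_v\times Y_v$, with $Q=D^2$. Two of them meet exactly when their vertices are adjacent. Each row and each column of their union $\mathcal W$ has fewer than $2D$ points.

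To check condition 1, let $A_1\times A_2\subseteq\mathcal W$ be a box.

- If both sides contain private elements, the box lies in a single $Y_v\times Y_v$.
- If only $A_1$ does, then $|A_2|\le d$ and $|A_1|<2D$, so the size is less than $D^2$. The same holds with the sides exchanged.
- If neither does, both sides have fewer than $2d=D$ elements.

To check condition 2, suppose that $q_1\otimes q_2$ has mass at most $\lambda^2$ outside $\mathcal W$. Let $A_i=\{x:q_i(x)>\lambda\}$. Then $A_1\times A_2\subseteq\mathcal W$. By the bound on rows and columns, the mass outside $A_1\times A_2$ is at most $\lambda^2+4D\lambda$. Take $\lambda=\sigma/(4D+1)$ and apply Lemma 6.2.

**Hardness for one-bit agents.** Boxes are now subcubes. The designated boxes will be two-dimensional subcubes, called squares, so $Q=4$.

First replace each vertex of $G$ by a path on $2d-1$ vertices, attaching its edges at distinct odd positions. Each replacement adds exactly $d-1$ to the independence number. Color the path edges alternately $1$ and $2$, and color the original edges $3$. Give each vertex a dangling edge for every color it lacks.

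Name the vertices and edges by strings of one common positive Hamming weight. Consider a cube with four registers: color flags, a vertex name, an edge name, and side flags. For each edge $e$ at $v$, join $(0,v,0,0)$ to $(0,0,e,0)$ by the following walk, called a wire:

1. Raise the flag for the color of $e$, and write $e$ one bit at a time.
2. Raise the side flag that identifies $v$ among the ends of $e$, and erase $v$ one bit at a time.
3. Lower the color flag, and then the side flag.

All wires have the same even length $L$. Each interior point determines $(v,e)$ in polynomial time, so the wires are internally disjoint.

Duplicate every coordinate, so that each step of a wire spans a square. Append two further coordinates, fixed on each wire at $00$, $01$ or $10$ according to its color. Each vertex also receives a square, in which the appended coordinates are free and the others encode $(0,v,0,0)$. These are the designated squares, and their union $\mathcal W$ is decidable in polynomial time.

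Call a duplicated pair *split* at a point if its two bits differ. A point of $\mathcal W$ has at most one split pair. If it has one, its duplicated coordinates determine its wire step, and hence its color. A square in $\mathcal W$ therefore cannot have free coordinates in two different duplicated pairs, or one duplicated and one appended free coordinate. If its free coordinates form a duplicated pair, a split point identifies it as a wire square. If they are the appended pair, the point ending in $11$ identifies it as a vertex square. Any larger subcube would contain an excluded square. Condition 1 follows.

The intersection graph of the squares is the colored graph with $2L$ vertices inserted on each edge and a pendant path of $L$ vertices in place of each dangling edge. Inserting two vertices on an edge, or attaching a pendant path of two vertices, adds exactly one to the independence number. Each wire thus adds $L/2$, and there are three wires per vertex.

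The largest packing therefore has size $\alpha(G)$ plus an explicitly known number that is at most a polynomial times $2^b$. Add vertex squares with unused names and no wires until the yes-case size is a power of two, and use its logarithm as the budget. The relative gap remains inverse polynomial.

For condition 2, let $\lambda=\min\{\sigma,1/2\}/n$, and take a product law with mass at most $\lambda^3$ outside $\mathcal W$. Call a coordinate free if both of its values have probability greater than $\lambda$. There cannot be three free coordinates. Otherwise, conditioned on the rest, at least one of the eight points would lie outside $\mathcal W$ and have probability greater than $\lambda^3$.

Fix all other coordinates at their likelier values. The resulting subcube has mass at least $1-n\lambda\ge\max\{1-\sigma,1/2\}$. Each of its points has mass greater than $\lambda^2/2\ge\lambda^3$, so it lies in $\mathcal W$. Lemma 6.2 completes the proof. $\square$

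## 7 Conclusion

We classified discounted multi-agent KL control according to the correlation available to the agents. With unrestricted correlation, one perturbed deterministic optimization produces an approximate sample of the optimal trajectory, and the value problem is AM-complete. The problem becomes PSPACE-complete under independent execution and NEXP-complete under a general communication budget. Unless these classes collapse, the computational advantage of the KL cost depends on the agents' ability to correlate their moves.

These are worst-case results for circuit-described models. They leave open which structured costs make the perturbed problem (2) tractable, and what happens when agents may save unused communication for later steps.
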